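\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\roc}{\mathrm{ROC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Embedding Dimension of Supervised Similarity Learning\\ for ROC Curve Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large verification and retrieval systems compare two inputs through the dot product of short vectors, whereas the similarity with the best possible $\roc$ curve uses one coordinate per class. We determine how short the vectors can be. Consider $K$ equally likely classes and a small false positive rate $\alpha\ge 1/K$. In the worst case over distributions, the dimension needed to come within $\eps$ of the optimal true positive rate is $m=\min\{K,\alpha K/\eps\}$, up to a factor of order $\log(eK/m)$. Random projections only give a bound of order $m^2$. The upper bound holds at all levels below $\alpha$ at once, and no comparison rule, however complex, can use fewer bits than our dot product uses coordinates, up to a constant factor. We then show that an embedding of this dimension can be learned from labeled data so as to compete with every member of an arbitrary VC class of similarity functions. For cosine similarity, we obtain the same dependence on $\alpha K$ in two regimes, and a subquadratic bound in general.
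\end{abstract}

\section{Introduction}

Learned similarity functions are the basic component of biometric identification, image search and many other systems that must decide whether two observations have the same source (Chechik et al., 2010; Bellet et al., 2015). At scale, they nearly always take one form. Each input is mapped to a vector of fixed length $d$, and two inputs are compared by a dot product or a distance. The database can then be encoded in advance, and the cost of storage and comparison is proportional to $d$. This length is typically far smaller than the number of classes, and it is chosen by trial and error.

Vogel, Bellet and Cl\'emen\c{c}on (2018) gave similarity learning a probabilistic foundation. They measure performance by the true positive rate at a prescribed false positive rate $\alpha$, and show that the best similarity is the inner product of the two vectors of posterior class probabilities. Their generalization bound has two parts: an estimation error, which they control, and a bias, which measures the distance from the chosen family of similarities to the optimal $\roc$ curve and is left unquantified. With $K$ classes, the optimal similarity is a dot product in dimension $K$. It is therefore natural to ask what bias comes from working in dimension $d\ll K$. No amount of data, and no improvement of the encoder, can remove this part of the error.

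We answer this question for dot products, up to one logarithmic factor. Our contributions are the following.

\textbf{The dimension is governed by $\alpha K$.}
For balanced classes, the dimension needed for a loss of at most $\eps$ is of order $m=\min\{K,\alpha K/\eps\}$, up to a factor $\log(eK/m)$. The product $\alpha K$ is essentially the number of false matches expected when a query is compared with one reference from each class. If this number is held fixed, the dimension grows at most logarithmically with $K$. The upper bound needs no assumption on the distribution, and extends to unbalanced classes. The lower bound allows arbitrary encoders, and its version for binary templates allows arbitrary comparison rules.

\textbf{Any similarity can be learned as a dot product.}
Let $\Scal_0$ be a class of similarities of VC dimension $V$, whose members may process the two inputs jointly in any way. For fixed $\eps$, and from a number of labeled points nearly linear in $K+V$, we learn one dot product of the above dimension whose $\roc$ curve nearly dominates those of all members of $\Scal_0$, at all levels up to $\alpha$. The posterior probabilities need not be learnable. When $\Scal_0$ is a single black-box scorer, the procedure runs in polynomial time.

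\textbf{Cosine similarity.}
Our dot product changes the sign of some coordinates of one of the two vectors. For plain cosine similarity, we recover the linear dependence on $\alpha K$ when $\alpha\ge K^{-1/2}$, and also when most positive pairs contain one input of good quality. In full generality we only reach $(\alpha K)^{5/3}$.

Section~\ref{sec:back} sets up the framework and discusses earlier work. Section~\ref{sec:dim} gives the upper and lower bounds on the dimension, Section~\ref{sec:learn} the learning procedure, and Section~\ref{sec:cos} the results on cosine similarity. All proofs are in the supplementary material.

\section{Background and Preliminaries}\label{sec:back}

We write $\I\{\cdot\}$ for indicators, $e_k$ for canonical basis vectors and $t_+=\max\{t,0\}$. Logarithms are natural. The letters $c$ and $C$ denote positive universal constants, which may change from one statement to the next.

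\subsection{Probabilistic Framework}

Let $(X,Y)$ and $(X',Y')$ be independent with the same distribution on $\X\times\{1,\dots,K\}$, where $K\ge2$ and $p_k=\p\{Y=k\}>0$. Let $\eta(x)$ be the vector of posterior probabilities $\eta_k(x)=\p\{Y=k\mid X=x\}$, and set
\[
p=\p\{Y=Y'\}=\sum_k p_k^2,\qquad \rho(x,x')=\p\{Y=Y'\mid X=x,X'=x'\}=\ip{\eta(x)}{\eta(x')}.
\]
The classes are \emph{balanced} if $p_k=1/K$ for all $k$, in which case $p=1/K$. Inside expectations, functions of a pair are evaluated at $(X,X')$.

\paragraph{Tests and ROC curves.}
A \emph{test} is a measurable map $T:\X^2\to[0,1]$. Its true and false positive rates are
\[
R^+(T)=\E[T\mid Y=Y']=\frac{\E[T\rho]}{p},\qquad R^-(T)=\E[T\mid Y\ne Y']=\frac{\E[T(1-\rho)]}{1-p}.
\]
The \emph{threshold tests} of a similarity $S:\X^2\to\R$ are the tests $\I\{S>\theta\}+\beta\,\I\{S=\theta\}$, with $\theta\in[-\infty,\infty]$ and $\beta\in[0,1]$. They are totally ordered, and both $\E[T]$ and $R^-(T)$ take every value of $[0,1]$ on them. If $T$ is a threshold test of $S$ and $\varphi$ is bounded and nondecreasing, then
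\begin{equation}\label{eq:top}
\E[T\varphi(S)]\ge \E[T'\varphi(S)]\quad\text{for every test $T'$ with }\E[T']=\E[T].
\end{equation}
We define $\roc_S(a)$ as the supremum of $R^+(T)$ over the threshold tests of $S$ with $R^-(T)\le a$. This is the usual $\roc$ curve, with jumps joined by segments. By the Neyman--Pearson lemma, the curve $\roc^*=\roc_\rho$ dominates all others. For $a\in(0,1)$, it is attained by any threshold test $T_a^*$ of $\rho$ with $R^-(T_a^*)=a$.

\paragraph{Embedding dimension.}
A \emph{dot product of dimension $d\ge1$} is a similarity $S(x,x')=\ip{f(x)}{g(x')}$, where $f,g:\X\to\R^d$ are measurable. The encoders are unrestricted, so as to isolate the effect of $d$. Our object of study is
\[
d^*(K,\alpha,\eps),
\]
the least $d$ such that every distribution with $K$ balanced classes admits a dot product $S$ of dimension $d$ with $\roc_S(\alpha)\ge\roc^*(\alpha)-\eps$. Clearly $d^*\le K$.

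\subsection{Connections to Existing Work on Embeddings and Sketches}

The standard way to shorten a dot product is a random projection (Johnson and Lindenstrauss, 1984), which Luan et al.\ (2021) use to analyze dual encoders. An additive error $\zeta$ costs about $\zeta^{-2}$ coordinates. Our problem calls for $\zeta$ of order $1/m$, which leads to dimension $m^2$ up to logarithms. This is the best general bound below $K$ that we know how to extract from earlier work. Uniform approximation of the $K\times K$ identity matrix cannot do better: a symmetric matrix with unit diagonal and other entries in $[-\zeta,\zeta]$ has rank at least $\frac12\min\{K,\zeta^{-2}\}$ (Alon, 2009).

The Count-Min sketch of Cormode and Muthukrishnan (2005) estimates inner products of probability vectors with about $1/\zeta$ counters, and Medini et al.\ (2019) apply it to class posteriors. Its estimate is a minimum of several inner products, so it is not a dot product. We borrow from it the random grouping of classes. We also use codewords for classes, as Dietterich and Bakiri (1995) do. Finally, we use the principle that maximizing a pessimistic score only requires accuracy at the optimum, which is familiar in offline reinforcement learning (Jin et al., 2021).

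Lower bounds on dimension by counting sign patterns go back to Alon et al.\ (1985) and Ben-David et al.\ (2002), and ours is of this kind. Recent work asks which dimension is needed to realize a prescribed finite relevance pattern (Weller et al., 2025; Bangachev et al., 2026), to approximate multi-vector scores (Jayaram et al., 2026), or to satisfy triplet constraints (Arvanitakis et al., 2026). Our hard distribution is a probabilistic relative of the pattern, studied in the first two of these papers, in which every small set of documents is relevant to some query. These works do not bound the distance to the optimal $\roc$ curve of an arbitrary distribution. Cl\'emen\c{c}on and Vogel (2019) do target that curve, with tree-based similarities rather than embeddings.

\section{Approximation Guarantees for Dot Products}\label{sec:dim}

We approximate the identity matrix by a matrix whose errors may be large, but are rare and all of the same sign.

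\begin{lemma}\label{lem:code}
Let $1\le w\le K$ be an integer. There are $d\le 8w\log(eK/w)$, a diagonal $d\times d$ matrix $J$ with entries $\pm1$, at most $w$ of them negative, and random vectors $c_1,\dots,c_K\in\R^d$, such that the matrix $A=(c_k^\top Jc_l)_{k,l}$ satisfies
\[
A_{kk}=1,\qquad -3\le A_{kl}\le 0,\qquad \E[A_{kl}]\ge-3/w\qquad\text{for all }k\ne l.
\]
\end{lemma}

We embed an input as the conditional mean of the codeword of its class:
\begin{equation}\label{eq:emb}
\phi(x)=\E[c_Y\mid X=x],\qquad S(x,x')=\ip{\phi(x)}{J\phi(x')}=\eta(x)^\top A\,\eta(x').
\end{equation}
This is a symmetric bilinear similarity with a single encoder, and the encoder is a linear function of the posterior.

\begin{theorem}\label{thm:upper}
For every distribution of $(X,Y)$, every $\alpha\in(0,1)$ and every integer $1\le w\le K$, the dot product \eqref{eq:emb} has dimension at most $8w\log(eK/w)$ and satisfies
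\[
\E_A\Big[\sup_{0<a\le\alpha}\big\{\roc^*(a)-\roc_S(a)\big\}\Big]\le\frac3w\Big(1+\frac\alpha p\Big).
\]
In particular, some fixed choice of the codewords satisfies this bound.
\end{theorem}

The score $S$ never exceeds $\rho$. As a result, the loss can be bounded using only the errors on the pairs that the optimal test accepts. These pairs have total probability at most $p+\alpha$, and the errors on all the other pairs cost nothing.

\begin{remark}{\sc (On the signs)}
At most $2d$ nonzero vectors of $\R^d$ can have pairwise nonpositive inner products. With $J$ equal to the identity, the properties in Lemma~\ref{lem:code} would therefore force $d\ge K/2$. The signs cost nothing at search time, since the database can store $J\phi(x')$.
\end{remark}

The next result shows that neither nonlinear encoders nor knowledge of the distribution can help much.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $1/K\le\alpha\le c$, $0<\eps\le c$ and $m=\min\{K,\alpha K/\eps\}$. There is a distribution with $K$ balanced classes on a finite set $\X$ such that the following holds for every similarity $S$ with $\roc_S(2\alpha)\ge\roc^*(\alpha)-\eps$.
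\begin{enumerate}
\item[(i)] If $S(x,x')$ equals $\ip{f(x)}{g(x')}$ or $-\|f(x)-g(x')\|_2$, with $f,g:\X\to\R^d$, then $d\ge cm$.
\item[(ii)] If $S(x,x')=F(f(x),x')$, with $f:\X\to\{0,1\}^{\ell}$ and $F$ arbitrary, then $\ell\ge cm\log(eK/m)$.
\end{enumerate}
Both statements remain true if the encoders use an independent random seed for each input.
\end{theorem}

Together, the two theorems give our main result.

\begin{corollary}\label{cor:main}
For $1/K\le\alpha\le c$ and $0<\eps\le c$,
\[
c\,m\ \le\ d^*(K,\alpha,\eps)\ \le\ 56\,m\log\frac{eK}{m},\qquad\text{where }m=\min\Big\{K,\frac{\alpha K}{\eps}\Big\}.
\]
The same bounds hold if accuracy $\eps$ is required at all levels in $(0,\alpha]$ simultaneously.
\end{corollary}

The upper bound has the same order, logarithm included, as the number of bits required by Theorem~\ref{thm:lower}(ii) of any comparison rule. For $\alpha<1/K$, Theorem~\ref{thm:upper} gives dimension $O(\eps^{-1}\log K)$.

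\begin{remark}{\sc (On the hard distribution)}
The lower bound comes from inputs of unequal quality. Most inputs reveal their class, and a small fraction only narrow it down to a list of about $m$ candidates. When $\alpha\le\eps/1000$, the optimal test misses only a fraction $O(\eps^2)$ of the positive pairs, while every short embedding misses more than a fraction $\eps$.
\end{remark}

\section{Learning the Embedding from Labeled Data}\label{sec:learn}

The embedding \eqref{eq:emb} involves $\eta$, which may be impossible to estimate or to compute. We now replace $\roc^*$ by the performance of a reference class $\Scal_0$. We assume that the members of $\Scal_0$ are symmetric and that the sets $\{S>\theta\}$, for $S\in\Scal_0$ and $\theta\in\R$, form a VC class of dimension at most $V$, where $V\ge1$. The usual measurability conditions are assumed.

In this section and the next, the classes are balanced. We say that $S$ is \emph{$\gamma$-competitive with $S'$ at level $a$} if
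\[
\roc_S\Big(a+\frac{\gamma}{K-1}\Big)\ge\roc_{S'}(a)-\gamma .
\]
For $a\ge1/K$, the tolerance on the false positive rate is at most $2\gamma a$. For every test, $K\E[T]=R^+(T)+(K-1)R^-(T)$. Hence
\begin{equation}\label{eq:tol}
\E[T']=\E[T]\ \text{ and }\ R^+(T')\ge R^+(T)-\gamma\quad\Longrightarrow\quad R^-(T')\le R^-(T)+\frac\gamma{K-1}.
\end{equation}

We learn a substitute $q$ for $\eta$ that the relevant tests cannot tell apart from $\eta$. This scheme comes from work on regularity lemmas and multicalibration (Trevisan et al., 2009; H\'ebert-Johnson et al., 2018). Including the learner's own decisions among the tests follows Gopalan et al.\ (2023). Here the quantity to be matched is quadratic in $q$ and only of order $1/K$, which is why we also control the class marginals of $q$.

The procedure has integer parameters $w$, $\tau$ and $N$, and step size $\lambda=\frac15\sqrt{(\log K)/\tau}$. It starts from the constant map $q=(1/K,\dots,1/K)$. Round $t=1,\dots,\tau$ uses three fresh batches of size $N$, denoted $(X_i,Y_i)$, $(X_j',Y_j')$ and $(X''_i,Y''_i)$.
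\begin{enumerate}
\item Draw a fresh matrix $A$ from Lemma~\ref{lem:code}, and set $S_t(x,x')=q(x)^\top A\,q(x')$.
\item Among the tests $T=\I\{S>\theta\}$ with $S\in\Scal_0\cup\{S_t\}$ and $\theta\in\R$, choose one that maximizes $|\widehat\Delta(T)|$, where
\[
f_T(x)=\frac KN\sum_{j=1}^N T(x,X_j')\big(e_{Y_j'}+q(X_j')\big),\qquad
\widehat\Delta(T)=\frac1N\sum_{i=1}^N\ip{e_{Y_i}-q(X_i)}{f_T(X_i)}.
\]
\item Multiply each $q_k(x)$ by $\exp(\pm\lambda f_{T,k}(x))$, with the sign of $\widehat\Delta(T)$. Then divide $q(x)$ by $\max\{1,\|q(x)\|_1\}$.
\item Compute $\hat q_k=N^{-1}\sum_iq_k(X_i'')$, and multiply the function $q_k$ by $\min\{1,2/(K\hat q_k)\}$.
\end{enumerate}
The output is $\widehat S=S_t$, for $t$ drawn uniformly from $\{1,\dots,\tau\}$.

\begin{theorem}\label{thm:learn}
Let $\alpha\in(0,1)$ and $\eps\in(0,1/2)$. For a large enough universal constant $C$, take
\[
w=\min\Big\{K,\Big\lceil \frac{C(1+\alpha K)}{\eps}\Big\rceil\Big\},\quad
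\tau=\Big\lceil \frac{C\log K}{\eps^2}\Big\rceil,\quad
N=\Big\lceil C\Big(K+\frac V{\eps^2}\Big)\log\frac{KV}\eps\Big\rceil .
\]
From $n=3\tau N$ labeled points, the procedure returns a dot product $\widehat S$ of dimension at most $8w\log(eK/w)$. There is a random variable $\Gamma\ge0$ with $\E[\Gamma]\le\eps$ such that $\widehat S$ is $\Gamma$-competitive with every $S\in\Scal_0$ at every level $a\in(0,\alpha]$.
\end{theorem}

Different members of $\Scal_0$ may be best at different levels, and $\widehat S$ competes with all of them. Taking $\Scal_0=\{\rho\}$ in Theorem~\ref{thm:lower} shows that the dimension is optimal up to the logarithm, in the range of that theorem. We do not claim that the sample size is optimal. The statement concerns $\roc$ curves, so the operating threshold still has to be calibrated.

\begin{remark}{\sc (On computation)}
Step 2 is a weighted empirical risk minimization over $N^2$ pairs. If $\Scal_0$ consists of one black-box scorer, it reduces to sorting, and training takes time polynomial in $K$ and $1/\eps$. A new input is encoded by replaying the rounds, with at most $\tau N$ calls to the scorer. Comparing two encoded inputs requires no call.
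\end{remark}

\section{The Case of Cosine Similarity}\label{sec:cos}

A \emph{cosine similarity of dimension $d$} is a score $\ip{\phi(x,U)}{\phi(x',U')}$, where $\phi$ takes values in the unit sphere of $\R^d$ and the seeds $U,U'$ are i.i.d.\ and independent of the data. It ranks pairs as the Euclidean distance does. We allow seeds because, without them, two copies of an uninformative input would always get the highest score. Error rates are averaged over the seeds. Theorem~\ref{thm:lower} applies to these similarities.

For $r\ge1$, let
\[
\kappa_r=\p\big\{\eta_Y(X)\le1/r\ \text{ and }\ \eta_Y(X')\le 1/r\ \big|\ Y=Y'\big\}
\]
be the probability that neither input of a positive pair gives its class a posterior probability above $1/r$.

\begin{theorem}\label{thm:cos}
Let the classes be balanced, $1/K\le\alpha<1$ and $\eps\in(0,1/2)$. For every distribution, there is a cosine similarity with each of the following guarantees.
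\begin{enumerate}
\item[(i)] Its dimension is at most $C\eps^{-2}\big(\alpha K\log(e/\alpha)+1/\alpha\big)$, and its $\roc$ curve at $\alpha$ is at least $\roc^*(\alpha)-\eps$.
\item[(ii)] For a given $r\ge1$, its dimension is at most $Cr^4\eps^{-10}\,\alpha K\log\frac1{\alpha\eps}$, and it is $(\eps+\kappa_r)$-competitive with $\rho$ at level $\alpha$.
\item[(iii)] Its dimension is at most $C\eps^{-10}(\alpha K)^{5/3}\log\frac1{\alpha\eps}$, and it is $\eps$-competitive with $\rho$ at level $\alpha$.
\end{enumerate}
\end{theorem}

For fixed $\eps$, part (i) matches the lower bound up to a logarithm when $\alpha\ge K^{-1/2}$. Part (ii) is linear in $\alpha K$ at every level, and covers problems like the one in Theorem~\ref{thm:lower}, where $\kappa_2$ is small.

The proof of (ii) shrinks the large coordinates of the posterior and magnifies the small ones. This preserves their cross products, but creates false matches between two inputs of poor quality. To cancel these, each input multiplies its small coordinates by private random weights that have mean zero, yet equal $1$ with high probability.

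\section{Conclusion}

The worst-case bias of dot product embeddings at false positive rate $\alpha$ is governed by $\alpha K/d$, up to a logarithmic factor. An embedding of the corresponding dimension can be learned from labeled data so as to compete with any VC class of similarities. Two gaps remain. We do not know whether the logarithm in Corollary~\ref{cor:main} is necessary for real-valued embeddings. For cosine similarity, with $\alpha\ll K^{-1/2}$ and no condition on the distribution, we only place the exponent of $\alpha K$ between $1$ and $5/3$. It would also be interesting to treat classes drawn from a continuous population, where $K$ would have to be replaced by an effective number of classes.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N. Perturbed identity matrices have high rank: proof and applications. \emph{Combinatorics, Probability and Computing}, 18, 2009.

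Alon, N., Frankl, P., and R\"odl, V. Geometrical realization of set systems and probabilistic communication complexity. In \emph{FOCS}, 1985.

Arvanitakis, D., Chatziafratis, V., and Luo, Y. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.

Bangachev, K., Bresler, G., Kogan, J., and Polyanskiy, Y. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

Bellet, A., Habrard, A., and Sebban, M. \emph{Metric Learning}. Morgan \& Claypool, 2015.

Ben-David, S., Eiron, N., and Simon, H.~U. Limitations of learning via embeddings in Euclidean half spaces. \emph{JMLR}, 3, 2002.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.

Chechik, G., Sharma, V., Shalit, U., and Bengio, S. Large scale online learning of image similarity through ranking. \emph{JMLR}, 11, 2010.

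Cl\'emen\c{c}on, S. and Vogel, R. On tree-based methods for similarity learning. arXiv:1906.09243, 2019.

Cormode, G. and Muthukrishnan, S. An improved data stream summary: the count-min sketch and its applications. \emph{Journal of Algorithms}, 55, 2005.

Dietterich, T.~G. and Bakiri, G. Solving multiclass learning problems via error-correcting output codes. \emph{JAIR}, 2, 1995.

Gopalan, P., Hu, L., Kim, M.~P., Reingold, O., and Wieder, U. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.

H\'ebert-Johnson, \'U., Kim, M.~P., Reingold, O., and Rothblum, G.~N. Multicalibration: calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

Jayaram, R., Lin, H., Mirrokni, V., and Woodruff, D.~P. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.

Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? In \emph{ICML}, 2021.

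Johnson, W.~B. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics}, 26, 1984.

Luan, Y., Eisenstein, J., Toutanova, K., and Collins, M. Sparse, dense, and attentional representations for text retrieval. \emph{TACL}, 9, 2021.

Medini, T., Huang, Q., Wang, Y., Mohan, V., and Shrivastava, A. Extreme classification in log memory using count-min sketch. In \emph{NeurIPS}, 2019.

Trevisan, L., Tulsiani, M., and Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

Vogel, R., Bellet, A., and Cl\'emen\c{c}on, S. A probabilistic theory of supervised similarity learning for pointwise ROC curve optimization. In \emph{ICML}, 2018. arXiv:1807.06981.

Weller, O., Boratko, M., Naim, I., and Lee, J. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
\par}

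\appendix
\section*{SUPPLEMENTARY MATERIAL}

\section{Technical proofs}

\subsection{Standard tools}

We use four classical facts. See Boucheron et al.\ (2005) for the first three. The last is the Johnson--Lindenstrauss lemma, applied to $x$, $y$ and $x\pm y$.
\begin{enumerate}
\item[(F1)] A class of sets of VC dimension at most $V$ has at most $(n+1)^V$ traces on $n$ points, and at most $(en/V)^V$ if $n\ge V$. Halfspaces and balls of $\R^d$ each have VC dimension $d+1$.
\item[(F2)] Suppose a class of functions is bounded by $B$ in absolute value and takes at most $\Pi$ vectors of values on any $N$ points. For $N$ i.i.d.\ observations, the expected supremum of the absolute difference between empirical and true means is at most $2B\sqrt{2\log(2\Pi)/N}$.
\item[(F3)] Consider $N$ i.i.d.\ variables in $[0,B]$ with expectation at most $\mu$. Their average deviates from its expectation by more than $t$, in a given direction, with probability at most $\exp\big(-Nt^2/(2B(\mu+t/3))\big)$.
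\item[(F4)] Let $x,y$ be unit vectors and $\zeta,\delta\in(0,1)$. If $P$ has $d\ge C\zeta^{-2}\log(2/\delta)$ rows of independent standard Gaussian entries, then the cosine of the angle between $Px$ and $Py$ is within $\zeta$ of $\ip xy$ with probability at least $1-\delta$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:code}}

If $w=K$, take $c_k=e_k$ and let $J$ be the identity. Otherwise set $n_0=\lceil K/w\rceil\ge2$ and $\ell=\lceil8\log n_0\rceil$.

By Hoeffding's inequality, at most a fraction $e^{-\ell/8}\le1/n_0$ of the cube $\{\pm\ell^{-1/2}\}^\ell$ has inner product larger than $1/2$ with a given point of the cube. We can therefore choose greedily, in time polynomial in $n_0$, a set of $n_0$ unit vectors of $\R^\ell$ whose pairwise inner products are at most $1/2$.

Use a uniform random permutation to split the classes into $w$ groups of sizes at most $n_0$, and let $h(k)$ be the group of class $k$. For $k\ne l$,
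\[
\p\{h(k)=h(l)\}\le\frac{n_0-1}{K-1}\le\frac1w .
\]
Give the classes of each group distinct vectors $g_k$ from the above set, and define
\[
c_k=e_{h(k)}\otimes(\sqrt2\,g_k,\,1),\qquad J=I_w\otimes\mathrm{diag}(1,\dots,1,-1).
\]
Then $A_{kl}=\I\{h(k)=h(l)\}\,(2\ip{g_k}{g_l}-1)$, which gives the three properties. The dimension is $w(\ell+1)\le w(2+8\log(2K/w))\le8w\log(eK/w)$. \qed

\medskip
We record a consequence. For vectors $x,y\in\R^K$ with nonnegative coordinates, we have $\ip xy-x^\top Ay=-\sum_{k\ne l}A_{kl}x_ky_l$. Hence
\begin{equation}\label{eq:pess}
x^\top Ay\le\ip xy\qquad\text{and}\qquad \E_A\big[\ip xy-x^\top Ay\big]\le\frac3w\big(\|x\|_1\|y\|_1-\ip xy\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

By \eqref{eq:pess}, $S\le\rho$ and $\E_A[\rho-S]\le3(1-\rho)/w$ at every pair. If $\rho=1$, both posteriors equal the same vector $e_k$, so $S=1$. Define
\[
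\tilde\rho=(1-\rho)\frac{S_+}{1-S_+}\ \text{ where }\rho<1,\qquad\tilde\rho=1\ \text{ where }\rho=1.
\]
Where $\rho<1$,
\[
0\le\rho-\tilde\rho=\frac{\rho-S_+}{1-S_+}\le\frac{\rho-S}{1-\rho}.
\]
Thus $\tilde\rho\le\rho$ and $\E_A[\rho-\tilde\rho]\le3/w$ at every pair.

Fix $A$ and $a\in(0,\alpha]$. Let $T$ be a threshold test of $S$ with $R^-(T)=a$, and let $\theta$ be its threshold. We have $\theta<1$, since $a>0$ and $S=1$ only where $\rho=1$. Set $\lambda=\theta_+/(1-\theta_+)$. The function $\tilde\rho-\lambda(1-\rho)$ is nonnegative where $S\ge\theta$ and nonpositive where $S\le\theta$. Therefore
\[
(T-T_a^*)\big(\tilde\rho-\lambda(1-\rho)\big)\ge0
\]
at every pair. The two tests have the same false positive rate, so $\E[(T-T_a^*)(1-\rho)]=0$. It follows that
\[
\E[T\rho]\ge\E[T\tilde\rho]\ge\E[T^*_a\tilde\rho].
\]
Since $T_a^*\le T_\alpha^*$, we obtain
\[
\roc^*(a)-\roc_S(a)\le\frac1p\,\E[T_a^*(\rho-\tilde\rho)]\le\frac1p\,\E[T_\alpha^*(\rho-\tilde\rho)].
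\]
The right-hand side does not depend on $a$, and $T^*_\alpha$ does not depend on $A$. Its expectation over $A$ is thus at most $3\E[T_\alpha^*]/(pw)$. Finally, $\E[T_\alpha^*]=p\,\roc^*(\alpha)+(1-p)\alpha\le p+\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Replacing $\eps$ by $\max\{\eps,1000\alpha\}$ weakens the hypothesis on $S$ and decreases $m$ by a factor of at most $1000$. For $c$ small enough, we may therefore assume that $1000\alpha\le\eps\le1/256$, so that $m=\alpha K/\eps$. Set
\[
\omega=16\eps\le\frac1{16},\qquad b=\Big\lfloor\frac{\alpha K}{2\omega}\Big\rfloor=\Big\lfloor\frac m{32}\Big\rfloor .
\]
Then $b\ge8$, $b\ge m/64$ and $K/b\ge32000$.

\paragraph{The distribution.}
Let $Y$ be uniform. With probability $1-\omega$, the input is \emph{clean} and equals $Y$. Otherwise it is a \emph{list}, drawn uniformly among the sets of $b$ classes that contain $Y$. A list $B$ is then marginally uniform, and $Y$ is uniform in $B$ given $B$.

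Consider the test that accepts two equal clean inputs, accepts a clean input paired with a list containing it, and rejects everything else. Its true positive rate is $1-\omega^2$. Its false positive rate is $2\omega(1-\omega)(b-1)/(K-1)\le\alpha$. Hence $\roc^*(\alpha)\ge1-\omega^2$.

\paragraph{A good similarity recovers many lists.}
Since the supremum defining $\roc_S$ is attained, there is a threshold test of $S$ with $R^-\le2\alpha$ and $R^+\ge1-\omega^2-\eps$. Draw independently a uniform list $B$, a coin to break ties at the threshold and, if seeds are used, a seed for $B$ and one for each of the $K$ clean inputs. Let $H$ be the set of classes $k$ such that the pair $(B,k)$ is accepted.

Pairs in which $X$ is a list and $X'$ is clean have probability $\omega(1-\omega)$, among both negative and positive pairs. Counting the errors on these pairs alone gives
\[
\omega(1-\omega)\frac{\E|H|-1}{K}\le2\alpha,\qquad \omega(1-\omega)\frac{\E|B\setminus H|}{b}\le\omega^2+\eps .
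\]
Thus $\E|H|\le1+\frac{64}{15}(b+1)\le5b$ and $\E|B\setminus H|\le2b/15$. By Markov's inequality,
\begin{equation}\label{eq:rec}
\p\big\{|H|\le20b,\ |B\cap H|\ge b/2\big\}\ge1-\tfrac14-\tfrac4{15}>\tfrac13 .
\end{equation}

\paragraph{Counting.}
For a fixed set $H_0$ of at most $20b$ classes,
\[
\p\{|B\cap H_0|\ge b/2\}\le\binom{b}{\lceil b/2\rceil}\Big(\frac{20b}K\Big)^{\lceil b/2\rceil}\le\Big(\frac{80b}K\Big)^{b/2}.
\]
Suppose that, given the seeds of the clean inputs, $H$ belongs to a family of at most $\Pi$ sets. These seeds are independent of $B$, so a union bound and \eqref{eq:rec} give
\begin{equation}\label{eq:count}
\log\Pi\ge\frac b2\log\frac K{80b}-\log3\ge\frac b4\log\frac{eK}b .
\end{equation}
The last step uses $b\ge8$ and $K/b\ge32000$.

In case (i), $H$ is the trace of a halfspace or a ball on the $K$ embedded clean inputs. The map $x\mapsto x\log(eK/x)$ is increasing on $(0,K]$. If $d+1\le b/8$, then (F1) gives $\log\Pi\le\frac b8\log(8eK/b)$, which contradicts \eqref{eq:count}. Hence $2d\ge d+1>b/8\ge m/512$.

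In case (ii), $H$ is determined by the template of $B$ and the coin, so $\Pi\le2^{\ell+1}$. By \eqref{eq:count}, $\ell\ge\frac b8\log(eK/b)\ge\frac m{512}\log(eK/m)$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

The lower bound is Theorem~\ref{thm:lower}(i). For the upper bound, let $w=\lceil3(1+\alpha K)/\eps\rceil\le7\alpha K/\eps$. If $w\ge K$, then $\rho$ itself has dimension $K\le7m$. Otherwise $m\le w\le7m$, and Theorem~\ref{thm:upper} gives dimension at most $56m\log(eK/m)$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}

Throughout the procedure, $q$ has positive coordinates and $\|q(x)\|_1\le1$. In round $t$, with $q$ as at the start of the round, define
\[
\rho_q(x,x')=\ip{q(x)}{q(x')},\qquad\Delta(T)=R^+(T)-K\E[T\rho_q],\qquad D_t=\sup_T|\Delta(T)|,
\]
where the supremum runs over the tests of step 2. These tests are symmetric, so
\[
\Delta(T)=K\E\big[T\,\ip{\eta(X)-q(X)}{\eta(X')+q(X')}\big].
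\]
Hence $\widehat\Delta(T)$ is an unbiased estimate of $\Delta(T)$. By taking pointwise limits and mixtures, the bound $|\Delta(T)|\le D_t$ extends to all threshold tests of members of $\Scal_0\cup\{S_t\}$.

\paragraph{A small $D_t$ makes $S_t$ competitive.}
Let $\bar u=(1+(K-1)\alpha)/K$, and let $\bar T$ be a threshold test of $\rho_q$ with $\E[\bar T]=\bar u$. Let $T$ be a threshold test of some $S\in\Scal_0$ with $R^-(T)\le\alpha$. Then $\E[T]\le\bar u$. Choose threshold tests $T'$ of $S_t$ and $T''\le\bar T$ of $\rho_q$ with $\E[T']=\E[T'']=\E[T]$. Using $S_t\le\rho_q$, and \eqref{eq:top} twice,
\[
\E[T'\rho_q]\ge\E[T'S_t]\ge\E[T''S_t]\ge\E[T''\rho_q]-\E[\bar T(\rho_q-S_t)]\ge\E[T\rho_q]-\E[\bar T(\rho_q-S_t)].
\]
Therefore $R^+(T')\ge R^+(T)-\gamma_t$, where
\[
\gamma_t=2D_t+K\E[\bar T(\rho_q-S_t)].
\]
By \eqref{eq:tol}, $S_t$ is $\gamma_t$-competitive with every member of $\Scal_0$ at every level up to $\alpha$. Every similarity is $1$-competitive, so we may take $\Gamma=\min\{1,\gamma_t\}$ for the round $t$ that is output. The matrix $A$ is independent of $q$ and $\bar T$. By \eqref{eq:pess}, the second term of $\gamma_t$ thus has expectation at most $3(1+\alpha K)/w$. It remains to bound the average of the $D_t$.

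\paragraph{The class marginals stay bounded.}
Suppose that $\E[q_k(X)]\le3/K$ for all $k$ at the start of a round. This holds in the first round. Set
\[
B=\max_k\frac KN\sum_{j=1}^N\big(\I\{Y_j'=k\}+q_k(X_j')\big)\le2K,
\]
so that $f_T$ takes values in $[0,B]^K$. By (F3), $\p\{B>5\}\le Ke^{-N/(20K)}$. With our choice of $N$, this also gives $\E[B]\le6$.

Let $\bar q_k$ be the mean of $q_k(X)$ after step 3. If $B\le5$, then $\lambda B\le1$, so $\bar q_k\le3e/K\le9/K$. Call the round \emph{successful} if $B\le5$ and $|\hat q_k-\bar q_k|\le1/K$ for all $k$. By (F3), it fails with probability at most $3Ke^{-N/(20K)}$.

In a successful round, a coordinate that step 4 leaves unchanged has mean at most $3/K$. A coordinate multiplied by a factor $\beta_k<1$ has new mean
\begin{equation}\label{eq:marg}
\beta_k\bar q_k=\frac2K\cdot\frac{\bar q_k}{\hat q_k}\in\Big[\frac1K,\frac3K\Big].
\end{equation}
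The bound on the marginals therefore persists as long as the rounds are successful.

\paragraph{Estimation errors.}
Condition on the earlier rounds, assumed successful, and on $A$. Let $\Delta_1(T)=\E_X\ip{\eta(X)-q(X)}{f_T(X)}$ be the mean of $\widehat\Delta(T)$ given the second batch, and $\Delta_2(T)$ its mean given the first batch. Set
\[
Z_t=\sup_T|\widehat\Delta(T)-\Delta_1(T)|,\qquad Z_t'=\sup_T|\Delta_1(T)-\Delta(T)|.
\]
By (F1), the tests of step 2 have at most $\Pi=(N^2+1)^{V+1}$ traces on $N^2$ pairs. Write $\sigma=\sqrt{2\log(2\Pi)/N}$.

Given the second batch, $\widehat\Delta(T)$ is an average of $N$ i.i.d.\ terms bounded by $B$. Fact (F2) gives $\E[Z_t]\le12\sigma$. Given the first batch, $\widehat\Delta(T)$ is an average over $j$ of i.i.d.\ terms bounded by $2B'$, where $B'$ is defined like $B$ from the first batch. By Jensen's inequality and (F2),
\[
\E[Z_t']\le\E\sup_T|\widehat\Delta(T)-\Delta_2(T)|\le24\sigma .
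\]

\paragraph{A potential function.}
Let
\[
\Phi(q)=\E\sum_k\Big[\eta_k(X)\log\frac{\eta_k(X)}{q_k(X)}-\eta_k(X)+q_k(X)\Big].
\]
This quantity is nonnegative, and it is initially at most $\log K$. Consider a successful round, and let $T$ be the test chosen in it. Since $e^x\le1+x+x^2$ for $|x|\le1$, the exponential update changes $\Phi$ by at most
\[
\mp\lambda\Delta_1(T)+25\lambda^2\le-\lambda\big(|\widehat\Delta(T)|-Z_t\big)+25\lambda^2\le-\lambda\big(D_t-2Z_t-Z_t'\big)+25\lambda^2 .
\]
Dividing $q(x)$ by $z=\|q(x)\|_1>1$ changes the integrand by $\log z+1-z\le0$. By \eqref{eq:marg}, multiplying $q_k$ by $\beta_k<1$ changes $\Phi$ by
\[
\frac1K\log\frac1{\beta_k}-(1-\beta_k)\bar q_k\le\frac1K\Big(\log\frac1{\beta_k}-\frac1{\beta_k}+1\Big)\le0 .
\]
If all rounds are successful, summing over them yields
\[
\frac1\tau\sum_tD_t\le10\sqrt{\frac{\log K}\tau}+\frac1\tau\sum_t(2Z_t+Z_t').
\]
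Using $\Gamma\le1$ when some round fails, we conclude that
\[
\E[\Gamma]\le\frac{3(1+\alpha K)}w+20\sqrt{\frac{\log K}\tau}+96\sigma+3K\tau e^{-N/(20K)} .
\]
The first term is absent if $w=K$, because $A$ is then the identity. For $C$ large enough, each remaining term is at most $\eps/4$. \qed

\subsection{Proof of Theorem~\ref{thm:cos}}

\paragraph{Part (i).}
Let $w=\lceil6(1+\alpha K)/\eps\rceil$. Take $S$ from Theorem~\ref{thm:upper}, or $S=\rho$ if $w\ge K$. Some threshold test $T$ of $S$, with a finite threshold $\theta$, has $R^-(T)\le\alpha$ and $R^+(T)\ge\roc^*(\alpha)-\eps/2$. Splitting the coordinates according to the signs in $J$, write
\[
S(x,x')=\ip{z(x)}{z(x')}-\ip{y(x)}{y(x')},
\]
where $z$ and $y$ are bounded and $y$ has at most $w$ coordinates.

Let $g=\lceil2/\eps\rceil$ and $N=\lceil1/\alpha\rceil$. Take $\sigma_1,\dots,\sigma_g\in\R^g$ with pairwise inner products $-1$, and unit vectors $\chi_1,\dots,\chi_N\in\R^N$ with pairwise inner products $-1/(N-1)$. Both families are vertices of regular simplices. The seed is a uniform pair $(i,j)$, and
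\[
\psi(x,i,j)=\big(z(x),\ y(x)\otimes\sigma_i,\ t(x)\,e_i\otimes\chi_j\big),
\]
where $t(x)\ge0$ is chosen so that $\|\psi\|^2$ equals a constant $B$.

If $i\ne i'$, the inner product of two such vectors is $S(x,x')$. If $i=i'$ and $j\ne j'$, it is smaller than $\theta$ once $B$ is large enough. Applying the threshold rule of $T$ to this inner product thus gives a false positive rate at most $(1-1/g)\alpha+1/(gN)\le\alpha$, and a true positive rate at least $R^+(T)-1/g$. The embedding $\psi/\sqrt B$ has dimension at most $8w\log(e/\alpha)+gw+gN$, as required.

\paragraph{Part (ii): the embedding.}
Set $u=\E[T_\alpha^*]\in[\alpha/2,2\alpha]$, $s=Ku$ and $\Lambda=s\rho$. Then $\E[\Lambda]=u$, and $R^+(T)=\E[T\Lambda]/u$ for every test. Write $\eta(x)=h+\ell$, where $h$ keeps the coordinates larger than $1/r$ and $\ell$ keeps the others. Primes refer to the second input. Define
\[
L=\Lambda-s\ip{\ell}{\ell'},\qquad\text{so that}\qquad0\le L\le\Lambda\quad\text{and}\quad\E[\Lambda-L]=u\kappa_r .
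\]
Assume first that $s\ge3r^2$, and set
\[
\zeta=\eps/62,\qquad g=\lceil1/\zeta\rceil,\qquad M=\lceil2r/\zeta^2\rceil,\qquad\lambda^2=3rM\sqrt s/\zeta .
\]
The seed contains a uniform index $i\in\{1,\dots,g\}$ and independent weights $\xi_1,\dots,\xi_K$. Each weight equals $1-M$ with probability $1/M$ and $1$ otherwise, so $\E[\xi_k]=0$ and $\E[\xi_k^2]\le M$. Let $v_k=\min\{s\ell_k,3r\}$, let $\xi v$ denote the coordinatewise product, and put
\[
\psi=\lambda\,h\otimes(e_1+\dots+e_g)+\lambda^{-1}(\xi v)\otimes e_i .
\]
The vectors $h$ and $v$ have disjoint supports, and $\|v\|^2\le3rs$. Hence
\[
\|\psi\|^2\le g\lambda^2+3rsM^2\lambda^{-2}\le B:=2g\lambda^2\le Cr^2\zeta^{-4}\sqrt s .
\]
Moreover $\ip\psi{\psi'}=G_1+W$, where
\[
G_1=g\lambda^2\ip h{h'}+\ip h{\xi'v'}+\ip{\xi v}{h'},\qquad W=\lambda^{-2}\,\I\{i=i'\}\sum_k\xi_k\xi'_kv_kv_k' .
\]

\paragraph{Part (ii): accuracy on a fixed pair.}
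A bar denotes clipping to $[0,3]$. Let $G_0$ be the value of $G_1$ when all weights equal $1$. Both $G_0$ and $L$ are sums over $k$ of nonnegative terms, and their $k$th terms are either equal or both at least $3$. Indeed, they can differ in only two ways. If $h_kh_k'>0$, then $h_kh'_k>r^{-2}$, while $s\ge3r^2$ and $g\lambda^2\ge3r^2$. If $h_k>0$ and $s\ell'_k>3r$, or symmetrically, then both terms are at least $3rh_k>3$. Therefore $\overline{G_0}=\overline L$.

We always have $G_1\le G_0$. Equality holds unless one of at most $2r$ weights differs from $1$, which has probability at most $2r/M\le\zeta^2$. Since also $0\le\overline L-\overline{G_1}\le\Lambda$,
\[
\p\big\{|\overline{G_1}-\overline L|>\zeta\big\}\le\zeta^2\,\I\{\Lambda>\zeta\}\le\zeta\min\{\Lambda,1\}.
\]
Given $i=i'$, the variable $W$ is centered, and its variance is at most
\[
\lambda^{-4}M^2\sum_kv_k^2v_k'^2\le\lambda^{-4}M^2\cdot9r^2s^2\ip\ell{\ell'}\le\zeta^2\Lambda .
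\]
Since $\p\{i=i'\}\le\zeta$, Chebyshev's inequality gives $\p\{|W|>\zeta\}\le\zeta\min\{\Lambda,1\}$.

Let $\delta=\zeta u$. Add to the seed a uniform index $j\in\{1,\dots,\lceil1/\delta\rceil\}$, and append the block $\sqrt{B-\|\psi\|^2}\,e_j$ to $\psi$. All squared norms now equal $B$, and the inner product changes with probability at most $\delta$. Apply a Gaussian matrix with
\[
d=\big\lceil C(B/\zeta)^2\log(2/\delta)\big\rceil
\]
rows, and normalize the result. This $d$ satisfies the stated bound. Let $G$ be $B$ times the resulting cosine similarity. By (F4) and the above estimates, the event $\mathcal E=\{|\overline G-\overline L|>3\zeta\}$ satisfies
\[
\p\{\mathcal E\mid X,X'\}\le2\zeta\min\{\Lambda,1\}+2\zeta u .
\]
Since $(1+\Lambda)\min\{\Lambda,1\}\le2\Lambda$ and $\E[1+\Lambda]\le2$, we can fix the Gaussian matrix so that
\begin{equation}\label{eq:bad}
\E\big[(1+\Lambda)\,\I\{\mathcal E\}\big]\le8\zeta u .
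\end{equation}
If $s<3r^2$, take instead $\psi=\sqrt s\,\eta(x)$, $L=\Lambda$ and $B=s\le r\sqrt{3s}$. The same padding and projection give \eqref{eq:bad}.

\paragraph{Part (ii): the ROC curve.}
Let $T$ be a threshold test of $G$ with $\E[T]=u$. By \eqref{eq:bad}, every test $T'$ with $\E[T']=u$ satisfies
\[
\big|\E[T'(\overline G-\overline L)]\big|\le3\zeta u+3\,\p\{\mathcal E\}\le27\zeta u .
\]
Together with \eqref{eq:top}, this gives
\[
\E[T\overline L]\ge\E[T_\alpha^*\overline L]-54\zeta u .
\]
By Markov's inequality, $\p\{G\ge2\}\le u/(2-3\zeta)+8\zeta u<u$. Hence $T=1$ on $\{G\ge2\}$, and this event contains $\{L>3\}\setminus\mathcal E$. Using \eqref{eq:bad} again,
\[
\E[T(L-3)_+]\ge\E[T_\alpha^*(L-3)_+]-8\zeta u .
\]
Adding the last two displays yields $\E[TL]\ge\E[T_\alpha^*L]-\eps u$. Therefore
\[
R^+(T)\ge\frac{\E[TL]}u\ge\roc^*(\alpha)-\kappa_r-\eps ,
\]
and \eqref{eq:tol} completes the proof of (ii).

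\paragraph{Part (iii).}
Follow part (ii) with $r=(\alpha K)^{1/6}$. If $s<3r^2$, we already have $L=\Lambda$. Otherwise, append the block $\sqrt s\,\ell$ to $\psi$ before padding, and add $s\ip\ell{\ell'}$ to each of $G_0$, $G_1$ and $L$. Then $L=\Lambda$, so the term $\kappa_r$ disappears, and the estimates on a fixed pair are unchanged. The bound $B$ increases by $s/r$, because $\|\ell\|^2\le1/r$. Thus $B\le C\zeta^{-4}(\alpha K)^{5/6}$, which gives the stated dimension. \qed

\end{document}
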